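# When Can a Spurious Association Be Explained? Identification and Its Limits in Non-Parametric Path Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric path analysis explains a spurious association between $X$ and $Y$ by redrawing exogenous variables. We determine when the resulting quantities can be learned. For every causal diagram, we give necessary and sufficient graphical conditions for identifying any linear combination of such quantities from observational, experimental or counterfactual distributions. This decides the identifiability of each term in the decomposition of Zhang and Bareinboim (2018), and leads to a complete criterion for the spurious effects of Plecko and Bareinboim (2023). We then ask whether *any* method can divide a spurious covariance among given groups of confounders, giving no share to a group that is not a common cause. There is exactly one obstruction, a subgraph that we call a knot. If the diagram has a knot, the division is impossible even with all counterfactual distributions in hand. If it has none, an explicit formula achieves the division, extends Wright's rule, and is identified by experiments whenever the spurious covariance itself is.

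## 1 INTRODUCTION

When a treatment $X$ and an outcome $Y$ are associated for non-causal reasons, one would like to know which common causes are responsible, and for how much. In linear models the answer is Wright's rule, which gives each open path its share of the covariance [Wright, 1934].

Zhang and Bareinboim [2018] removed the assumption of linearity. They measure a spurious path by replacing exogenous variables with independent copies, one on the way to $X$ and another on the way to $Y$. Their decomposition is defined in every structural causal model (SCM), and they showed that it is identifiable in one four-variable diagram. Plecko and Bareinboim [2023] proposed a related decomposition over exogenous variables. They gave sufficient conditions for identifying it and left a general procedure open.

For an example of what can go wrong, consider the *triangle model*. It has edges $A\to Y\leftarrow B$ and three hidden confounders, $X\leftrightarrow A$, $X\leftrightarrow B$ and $A\leftrightarrow B$. The spurious paths are $l_1: X\leftrightarrow A\to Y$ and $l_2: X\leftrightarrow B\to Y$. If the model is linear, both shares can be read from the covariance matrix. Now let the confounders be fair bits, let $Y=A\oplus B$, and compare

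$$
\begin{aligned}
M_1:&\quad X=U_{XA},\quad A=U_{XA}\oplus U_{AB},\quad B=U_{AB};\\
M_2:&\quad X=U_{XB},\quad A=U_{AB},\quad B=U_{XB}\oplus U_{AB}.
\end{aligned}\tag{1}
$$

In both models $(X,A,B)$ is uniform on the triples of even parity, and $\mathrm{Cov}(X,Y)=1/4$. The two models agree on every counterfactual probability. Yet $l_2$ is absent from $M_1$, and $l_1$ is absent from $M_2$. The share of a spurious path is thus not, in general, a counterfactual quantity.

Existing theory does not cover this situation. Complete criteria are known for causal effects [Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006], for path-specific effects [Avin *et al.*, 2005; Shpitser, 2013], and for nested counterfactuals [Shpitser and Pearl, 2008; Correa *et al.*, 2021]. In all of them the hypothetical worlds share one draw of the exogenous variables. Models with several draws appear in the inflation technique [Wolfe *et al.*, 2019], where marginals determined by the data are used to test a diagram. Three difficulties remain: (1) we need to know exactly which marginals are determined; (2) the share of a path is a signed sum of several quantities, whose unidentifiable parts might cancel; (3) the failure of one definition says nothing about other definitions.

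This paper addresses all three. Our contributions are: (1) a complete identification criterion for queries with redrawn exogenous variables, at each layer of the causal hierarchy (Thm. 1); (2) a proof that unidentifiable terms never cancel non-trivially (Thm. 2), and complete answers for the two decompositions above (Corol. 1, Thm. 3); (3) a characterization of the diagrams in which a spurious covariance can be attributed to its confounders by any method, with a formula whenever it can (Thms. 4-5).

## 2 PRELIMINARIES

An SCM has endogenous variables $\mathbf V$ and mutually independent exogenous variables $\mathbf U$, which we call *sources*. Each $V\in\mathbf V$ is set by $V\leftarrow f_V(Pa(V),U_V)$, where $U_V$ lists the sources that have $V$ as a child. The acyclic diagram $G$ records these arguments, although a model for $G$ may ignore some of them. A source may have any number of children, and $A\leftrightarrow B$ denotes a source with two. Every variable has a *private* source with no other child. Domains are finite, with no bound on their size. A *district* is a maximal set of variables connected through shared sources.

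The *response function* of $V$ is the random function $R_V=f_V(\cdot,U_V)$. The three layers of the causal hierarchy [Pearl, 2000; Bareinboim *et al.*, 2022] are:

- $\mathcal L_1$, the observational distribution $P(\mathbf v)$;
- $\mathcal L_2$, all interventional distributions;
- $\mathcal L_3$, the joint law of $(R_V)_{V\in\mathbf V}$, or equivalently all counterfactual distributions.

Two models with the same endogenous domains are *$\mathcal L_k$-equivalent* if they agree on $\mathcal L_k$. A quantity is *$\mathcal L_k$-identifiable* if it agrees on all $\mathcal L_k$-equivalent models for $G$. For $k=1$ we compare only *positive* models, those with $P(\mathbf v)>0$. All counterexamples for Thms. 1-3 can be taken positive.

For $D\subseteq\mathbf V$, the *c-factor* of $D$ is

$$Q[D](\mathbf v)=P\big(R_V(\mathbf v_{Pa(V)})=\mathbf v_V\text{ for all }V\in D\big).$$

It is the distribution of $D$ under an intervention on all other variables. We use two known facts. First, $Q[D]$ is $\mathcal L_1$-identifiable when $D$ is a district [Tian and Pearl, 2002]. Second, the $\mathcal L_1$-identifiability of any $Q[D]$ can be decided from $G$ in polynomial time [Huang and Valtorta, 2006; Shpitser and Pearl, 2006].

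Throughout, $Y$ is not an ancestor of $X$. The *left side* $\mathbf V_l$ consists of $X$ and its ancestors. The *right side* $\mathbf V_r$ consists of $Y$ and the variables with a directed path to $Y$ that avoids $X$. The set $\mathbf W=\mathbf V_l\cap\mathbf V_r$ of observed common causes is closed under taking parents. A source is a *top* if it has a child in $\mathbf V_l$ and a child in $\mathbf V_r$, possibly the same one. We write $T$ for the set of tops. The *spurious covariance* is $\mathrm{Cov}(X,Y_{x^*})$ [Zhang and Bareinboim, 2018].

## 3 IDENTIFYING RESAMPLING QUERIES

In this section, we introduce a language that contains nested counterfactuals and the redrawing of sources. All proofs are in Appendix 1. Give each source $U$ independent copies $U^0,U^1,\dots$, where $U^0=U$.

**Definition 1** (Version, Query). A *version* of $V$ is either a constant symbol, or an expression $V(\cdots)$ whose arguments are one version of each parent of $V$ and one copy of each source of $V$. A *query* $q$ is a tuple of non-constant versions. Its *nodes* are the distinct non-constant versions that occur in it as subexpressions.

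A model assigns distinct values to the constant symbols of a variable, and evaluates $V(\cdots)$ by applying $f_V$. This gives $q$ a distribution $P_q$. Nested counterfactuals are the versions that use only the copies $U^0$. The nodes of a query form an inflation in the sense of Wolfe *et al.* [2019], with interventions allowed.

**Definition 2** (Consistency). Link two nodes of $q$ if they have a source copy in common among their own arguments. The connected classes are the *districts of $q$*. A district $D$ is *source-consistent* if its members use at most one copy of each source. It is *consistent* if, in addition, at most one version of each variable occurs among its members and their arguments. We write $\bar D$ for the set of variables that have a version in $D$.

**Theorem 1** (Complete Identification). *For every diagram and every query $q$, the distribution $P_q$ is*

1. *$\mathcal L_3$-identifiable if and only if every district of $q$ is source-consistent;*
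2. *$\mathcal L_2$-identifiable if and only if every district of $q$ is consistent;*
3. *$\mathcal L_1$-identifiable if and only if every district $D$ of $q$ is consistent and $Q[\bar D]$ is $\mathcal L_1$-identifiable.*

*When all districts are consistent, $P_q$ is a marginal of $\prod_D Q[\bar D]$.*

For ordinary counterfactuals, source-consistency is automatic, and the remaining conditions correspond to those of Correa *et al.* [2021]. As an example of the new condition, redraw $U_{XA}$ on the way to $Y$ in the triangle model. Then $X$ and $A$ use different copies of $U_{XA}$, but they remain linked through $B$. No counterfactual distribution determines the result.

## 4 IDENTIFYING PATH-SPECIFIC DECOMPOSITIONS

We now pass from distributions to the signed sums that occur in path analysis. Two queries are *isomorphic* if one is obtained from the other by renaming the copies of each source. Isomorphic queries have the same distribution. Isomorphism is tested by traversing both expressions in parallel.

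**Definition 3** (Contrast). Fix variables $V_1,\dots,V_m$ and real-valued scores $h_1,\dots,h_m$ on their domains. Let $q_i=(t_{i1},\dots,t_{im})$ be queries in which $t_{ij}$ is a version of $V_j$. A *contrast* is a sum

$$\theta=\sum_i\lambda_i\,\mathrm E\Big[\prod_j h_j(t_{ij})\Big].$$

It is *reduced* if the $q_i$ are pairwise non-isomorphic and every $\lambda_i\ne0$.

**Theorem 2** (No Cancellation). *Let $k\in\{1,2,3\}$. A reduced contrast is $\mathcal L_k$-identifiable for all scores if and only if every $P_{q_i}$ is $\mathcal L_k$-identifiable.*

Injective scores are dense among all scores, so a failure of identification can always be exhibited with $X$ and $Y$ taking numerical values and scored by those values.

A covariance of two versions is a contrast: $\mathrm{Cov}(s,t)=\mathrm E[st]-\mathrm E[s\hat t]$, where $\hat t$ is $t$ rewritten on fresh copies of all sources. The path-specific potential responses of Zhang and Bareinboim [2018, Def. 6] are versions. Hence:

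**Corollary 1.** *Fix any diagram, any orders of the paths and treks, and any layer. The identifiability of each term of the decomposition of Zhang and Bareinboim [2018, Thm. 5] is decided by expanding the term, collecting isomorphic queries, and applying Thm. 1 to those that remain. The same holds for any average over orders. The procedure is polynomial in the size of the diagram and the expanded expression.*

For instance, take their one-confounder model $Z_1\to Z_2$, $X\leftarrow Z_2\to Y$, with private sources $U_1,U_2$. Their term for the trek from $U_1$ reduces to

$$\mathrm{Cov}(X,Y_{x^*})-\mathrm{Cov}(X_{U_1^l},Y_{x^*,U_1^r}).$$

The second covariance involves two versions of $Z_2$ that share $U_2$. The term is therefore $\mathcal L_3$-identifiable, but no experiment identifies it. If $U_2$ is redrawn first, both trek terms are $\mathcal L_1$-identifiable.

We turn to the decomposition of Plecko and Bareinboim [2023]. For $S\subseteq T$, it is built from the quantities

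$$P(y\mid x^S)=\sum_{u_S}P(u_S)\,P(y\mid x,u_S),$$

defined when $P(x\mid u_S)>0$ for all $u_S$. If $S=T$, this is the causal effect $P(y_x)$. The remaining cases are settled next.

**Theorem 3** (Partial Abduction). *Let $S\subsetneq T$, and let $\mathbf W_S$ be the set of variables in $\mathbf V_l$ all of whose exogenous ancestors lie in $S$. The following are equivalent: (a) $P(y\mid x^S)$ is $\mathcal L_1$-identifiable; (b) it is $\mathcal L_2$-identifiable; (c) every child of $S$ in $\mathbf V_l$ belongs to $\mathbf W_S$. In that case*

$$P(y\mid x^S)=\sum_{\mathbf w_S}P(\mathbf w_S)P(y\mid x,\mathbf w_S).$$

Thm. 3 also shows that the sufficient condition of Plecko and Bareinboim [2023, Thm. 4], as stated, needs a further hypothesis. Take $X\leftrightarrow Z_1\to Y$ and $X\leftrightarrow Z_2\to Y$, with confounders $U_1,U_2$. The set $S=\{U_1\}$ meets their condition but violates (c). Let $U_1,U_2$ be fair bits, let $Y=Z_2=U_2$, and let $Z_1$ ignore $U_1$. Let $X=x$ have probability $1/2$ if $U_2=0$. If $U_2=1$, let it have probability $1/4$ or $3/4$ according to $U_1$. Then $P(Y=1\mid x^S)=7/15$. Moving the bit $U_1$ into the private source of $X$ preserves $\mathcal L_3$ and changes this value to $1/2$.

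## 5 ATTRIBUTING SPURIOUS RELATIONS

The results so far concern particular definitions. We now ask what any definition can achieve. Fix a partition of the tops into *groups*. The groups may be single confounders, or larger units that the analyst wishes to compare.

**Definition 4** (Attribution). An *attribution* assigns to every model for $G$, and every group $g$, a number $\phi_g$ such that:

1. $\sum_g\phi_g=\mathrm{Cov}(X,Y_{x^*})$;
2. $\phi_g=0$ whenever $X$ or $Y_{x^*}$, as a function of $\mathbf U$, does not depend on the sources in $g$.

The second requirement is the analogue, for confounders, of the sharp null criterion of mediation analysis [Miles, 2023; Díaz, 2022]. Attributions always exist if they may use the full SCM [Zhang and Bareinboim, 2018, Lem. 3]. Whether an identifiable one exists depends on the following graph.

**Definition 5** (Ladder, Knot). The *ladder* $\Gamma$ is an undirected graph with two sides. Its left side has a vertex $V^l$ for each $V\in\mathbf V_l$, and a vertex $U^l$ for each source with a child in $\mathbf V_l$. We join $U^l$ to $V^l$ when $V$ is a child of $U$. The right side is built from $\mathbf V_r$ in the same way. For each top $U$, an edge called a *rung* joins $U^l$ to $U^r$.

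A *knot* is a connected subgraph of $\Gamma$ that contains a rung and remains connected when the rungs of any one group are deleted.

For $S\subseteq T$, let $\Gamma-S$ be the ladder without the rungs of $S$. Call $S$ *clean* if, for every $U\in S$, the vertices $U^l$ and $U^r$ lie in different components of $\Gamma-S$.

**Lemma 1.** *Exactly one of the following exists, and it can be found in polynomial time: a knot, or a chain of clean sets $\emptyset=S_0\subsetneq\dots\subsetneq S_m=T$ in which each $S_i\setminus S_{i-1}$ lies within one group.*

Suppose there is no knot, and fix such a chain. Order $\mathbf W$ topologically as $W_1,\dots,W_n$. All sources of $W_j$ lie in one group $g(j)$, because two sources from different groups would form a knot with $W_j^l$ and $W_j^r$. Put

$$X_j=\mathrm E[X\mid W_1,\dots,W_j],\qquad Y_j=\mathrm E[Y_{x^*}\mid W_1,\dots,W_j].$$

For clean $S$, obtain $\mathbf U^S$ from $\mathbf U$ by redrawing the sources in $S$ from their conditional law given $\mathbf W$. Let

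$$c(S)=\mathrm E\big[\mathrm{Cov}\big(X(\mathbf U),Y_{x^*}(\mathbf U^S)\mid\mathbf W\big)\big].$$

We define

$$\phi_g=\sum_{j:\,g(j)=g}\mathrm E\big[(X_j-X_{j-1})(Y_j-Y_{j-1})\big]+\sum_{i:\,S_i\setminus S_{i-1}\subseteq g}\big(c(S_{i-1})-c(S_i)\big).\tag{2}$$

The first sum reveals the observed common causes in causal order, as Plecko and Bareinboim [2023] do in Markovian models. The second removes the remaining confounding one step at a time.

**Theorem 4** (Attribution Dichotomy). *For every diagram and every grouping, an $\mathcal L_3$-identifiable attribution exists if and only if $\Gamma$ has no knot. If there is no knot, Eq. 2 is such an attribution, and:*

1. *it is $\mathcal L_2$-identifiable whenever $\mathrm{Cov}(X,Y_{x^*})$ is;*
2. *it is $\mathcal L_1$-identifiable whenever no directed edge joins two variables of the same district;*
3. *if $X=\sum_U\xi_U(U)$ and $Y_{x^*}=\sum_U\eta_U(U)$, then $\phi_g=\sum_{U\in g}\mathrm{Cov}(\xi_U,\eta_U)$. In a linear model, this is Wright's sum over the treks with top in $g$.*

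Thus, once experiments determine the spurious covariance, counterfactual knowledge makes no further grouping attributable.

When each top is its own group, a knot exists exactly when some rung lies on a cycle. If also $\mathbf W=\emptyset$ and all confounders are pairwise, the criterion is that no bidirected edge between the two sides lies on a bidirected cycle within $\mathbf V_l\cup\mathbf V_r$. At the other extreme, grouping the tops by district never produces a knot.

Intermediate groupings can also succeed. Let $A_1,A_2$ be parents of $X$, let $B_1,B_2$ be parents of $Y$, and include all four edges $A_i\leftrightarrow B_j$. The four confounders cannot receive separate shares. If any two of them are merged into one group, the knot disappears, and all three shares are identified from observational data.

Finally, the obstruction applies to paths as well. Here we require only the graphical null property of Zhang and Bareinboim [2018, Prop. 7].

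**Theorem 5.** *Suppose the bidirected edge of some spurious path lies on a bidirected cycle within $\mathbf V_l\cup\mathbf V_r$. Consider any rule that divides $\mathrm{Cov}(X,Y_{x^*})$ among the spurious paths of $G$, and gives zero to a path whenever the model does not use one of its edges. No such rule is $\mathcal L_3$-identifiable.*

## 6 CONCLUSIONS

We gave complete identification criteria for quantities defined by redrawing exogenous variables, and for their linear combinations (Thms. 1-3). We also showed that knots are the only obstruction to attributing a spurious covariance from counterfactual distributions, or from experiments that identify it (Thm. 4).

Two limits should be noted. Our criteria concern unrestricted domains, and fixed small domains can make more quantities identifiable. Also, when a directed edge lies inside a district, Thm. 2 still decides any given contrast at $\mathcal L_1$, but we have not characterized when some attribution is $\mathcal L_1$-identifiable.

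## References

C. Avin, I. Shpitser, and J. Pearl. Identifiability of path-specific effects. In *IJCAI*, 2005.

E. Bareinboim, J. D. Correa, D. Ibeling, and T. Icard. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference: The Works of Judea Pearl*. ACM, 2022.

J. D. Correa, S. Lee, and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. In *NeurIPS*, 2021.

R. Curticapean, H. Dell, and D. Marx. Homomorphisms are a good basis for counting small subgraphs. In *STOC*, 2017.

I. Díaz. Non-agency interventions for causal mediation in the presence of intermediate confounding. arXiv:2205.08000, 2022.

Y. Huang and M. Valtorta. Identifiability in causal Bayesian networks: A sound and complete algorithm. In *AAAI*, 2006.

L. Lovász. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18, 1967.

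C. H. Miles. On the causal interpretation of randomised interventional indirect effects. *Journal of the Royal Statistical Society, Series B*, 85, 2023.

J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

D. Plecko and E. Bareinboim. A causal framework for decomposing spurious variations. In *NeurIPS*, 2023. Numbering follows arXiv:2306.05071.

I. Shpitser. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science*, 37, 2013.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

I. Shpitser and J. Pearl. Complete identification methods for the causal hierarchy. *Journal of Machine Learning Research*, 9, 2008.

J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

E. Wolfe, R. W. Spekkens, and T. Fritz. The inflation technique for causal inference with latent variables. *Journal of Causal Inference*, 7, 2019.

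S. Wright. The method of path coefficients. *Annals of Mathematical Statistics*, 5, 1934.

J. Zhang and E. Bareinboim. Non-parametric path analysis in structural causal models. In *UAI*, 2018. Long version: Technical Report R-34-L.

# Supplemental Material

## 1 PROOFS

Variables and sources below may have several components, and bits are added modulo 2. Parity models are a standard device in completeness proofs [Shpitser and Pearl, 2006].

We use two conventions. First, constant symbols can always be given distinct values by adding an independent uniform component to each variable. Second, to *perturb* a model is to let each variable, with probability $\epsilon$ decided by its private source, output a uniformly random value. The result is positive, and probabilities are continuous in $\epsilon$. Perturbation clearly preserves $\mathcal L_3$-equivalence. It also preserves $\mathcal L_2$-equivalence, since each new interventional law is a fixed mixture of old ones.

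We first prove two lemmas.

**Lemma 2.** *For any queries $q,q'$ there is a model in which distinct versions of a variable occurring in $q$ take different values with positive probability, and in which $P_q\ne P_{q'}$ unless $q$ and $q'$ are isomorphic.*

*Proof.* Let every source be uniform on $\{1,\dots,N\}$. Let each $f_V$ return the tuple of its arguments, and add the constant symbols of $V$ to its domain as extra values. The value of a version is then its own expression, with each source copy replaced by a number.

For large $N$, with probability above $1/2$, the copies occurring in $q$ receive distinct numbers. On that event, distinct versions have distinct values, and the value of $q$ is a renaming of $q$. The same holds for $q'$. So if $P_q=P_{q'}$, some value is a renaming of both. ∎

**Lemma 3.** *If two positive $\mathcal L_k$-equivalent models differ on the joint law of all nodes of $q$, then two such models differ on $P_q$.*

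*Proof.* In topological order, add to each variable a *record*. With probability $1-\epsilon$, the record is the tuple of the enlarged values of the variable's parents. Otherwise it is uniform on the set of such tuples. This randomness comes from the private source. The old components ignore all records, and constants receive a default record.

The records are generated by the same rule in both models, from independent noise. So positivity and $\mathcal L_k$-equivalence are preserved for each $k$. With probability tending to one as $\epsilon\to0$, no node has a random record. In that case a fixed decoding map recovers the old values of all nodes from the value of $q$. Hence the laws $P_q$ differ for small $\epsilon$. ∎

*Proof of Theorem 1.* Assign values to all nodes. For a set $A$ of nodes, let $F_A$ be the probability that each member of $A$ returns its assigned value when its endogenous arguments are held at theirs. Different districts use disjoint source copies, so the assignment has probability $\prod_DF_D$.

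If $D$ is source-consistent, its members use a single draw of the sources, so $F_D$ is determined by $\mathcal L_3$. If $D$ is consistent, each variable also has at most one assigned value in $F_D$, so $F_D=Q[\bar D]$. This proves the three "if" statements and the formula.

For the converses, by Lem. 3 it suffices to find positive equivalent models that differ on the joint law of the nodes. A counterexample at one layer is also a counterexample at the lower layers. So there are three cases.

*Case 1: some district is not source-consistent.* Choose members $t_1,\dots,t_m$ such that $t_j$ and $t_{j+1}$ share a copy of a source $E_j$, while $t_1$ and $t_m$ use different copies of a source $E_0$. Let $t_j$ be a version of $V_j$. Repetitions among the $V_j$ or the $E_j$ are allowed.

For $0\le j<m$, give $E_j$ a new independent fair bit $s_j$, and put $s_m=s_0$. Give $V_j$ a component $B_j=s_{j-1}+s_j$. There are no other components. Call this model $M$, and let $M'$ be the same model with $s_0$ replaced by $0$.

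In both models, $(B_1,\dots,B_m)$ is uniform on the vectors of even parity, and no variable reads its parents. The models are therefore $\mathcal L_3$-equivalent. In the query, the sum over $j$ of the component $B_j$ of $t_j$ equals $0$ in $M'$. In $M$ it is the sum of two independent copies of $s_0$. Perturbing both models completes this case.

*Case 2: two versions $z\ne z'$ of a variable $Z$ occur among the members and arguments of one district.* Choose a linked sequence $t_1,\dots,t_m$ as above, such that $z$ is $t_1$ or an argument of $t_1$, and $z'$ is $t_m$ or an argument of $t_m$. Repeating a node if necessary, assume $m\ge2$.

Start from the model of Lem. 2, whose components we call *base* components. Let $I$ be the base domain of $Z$. For $1\le j<m$, give $E_j$ a new array of bits $s_j=(s_j[i])_{i\in I}$. Add to $V_j$ a component $B_j$, where

$$B_1=s_1[Z],\qquad B_j=s_{j-1}+s_j\quad(1<j<m),\qquad B_m=s_{m-1}[Z].$$

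Here $Z$ stands for its base value. This value is available to $V_1$ and $V_m$, since each of them is $Z$ or a child of $Z$. No mechanism reads any $B_j$. In $M$, all the new bits are independent and fair. In $M'$, all entries of $s_1$ equal a single fair bit.

Fix an intervention, and condition on the base values, with $Z=i$. For intervened variables we may compute $B_j$ by the same formulas and then discard it. In both models, $B_1,\dots,B_{m-1}$ are independent and uniform, and

$$B_m=B_1+\sum_{1<j<m}B_j[i].$$

The models are therefore $\mathcal L_2$-equivalent.

In the query, let $i,i'$ be the base values of $z,z'$, and read each $B_j$ from $t_j$. Then

$$B_1+\sum_{1<j<m}B_j[i']+B_m=s_1[i]+s_1[i'].$$

This is always $0$ in $M'$. In $M$ it equals $1$ with positive probability, because $i\ne i'$ with positive probability. Perturb both models.

*Case 3: all districts are consistent, but some $Q[\bar D]$ is not $\mathcal L_1$-identifiable.* Take positive $\mathcal L_1$-equivalent models that differ on $Q[\bar D](\mathbf v)$. By consistency of $D$, we can interpret the constants and assign values to the nodes so that the members and arguments of $D$ agree with $\mathbf v$.

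Every c-factor of a positive model is positive, since $Q[A](\mathbf v)\ge P(\mathbf v)$. So this assignment has positive probability. Order the nodes with subexpressions first, and let $N_j$ be the set of the first $j$ nodes. The assignment on $N_j$ has probability $P(N_j)=\prod_{D'}F_{D'\cap N_j}$. Telescoping gives

$$Q[\bar D](\mathbf v)=F_D=\prod_{j:\ \text{node }j\in D}\frac{P(N_j)}{P(N_{j-1})}.$$

The two joint laws of the nodes must therefore differ. ∎

*Proof of Theorem 2.* The "if" direction is immediate. For the converse we use products of models, in the way products of graphs are used to separate homomorphism counts [Lovász, 1967; Curticapean *et al.*, 2017].

Regard the scores as part of a positive model, and put $\chi_i(M)=\mathrm E_M[\prod_jh_j(t_{ij})]$. The product $M\times N$ runs $M$ and $N$ independently in two components and multiplies their scores. It is positive, and

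$$\chi_i(M\times N)=\chi_i(M)\chi_i(N).$$

Each $\chi_i$ is non-zero, as constant scores show. The $\chi_i$ are pairwise distinct: apply Lem. 2, perturb, and use indicator scores.

By Dedekind's argument, the $\chi_i$ are linearly independent. Indeed, take a shortest non-trivial relation $\sum_ia_i\chi_i=0$. It has at least two terms, say with indices $1$ and $2$. Choose $N$ with $\chi_1(N)\ne\chi_2(N)$. Evaluating at products with $N$ gives

$$\sum_ia_i\big(\chi_i(N)-\chi_1(N)\big)\chi_i=0,$$

which is a shorter non-trivial relation.

Now suppose that $\theta$ is identifiable. Let $M,M'$ be positive and $\mathcal L_k$-equivalent, with the same scores. For every $N$, the models $M\times N$ and $M'\times N$ are $\mathcal L_k$-equivalent. Hence

$$\sum_i\lambda_i\big(\chi_i(M)-\chi_i(M')\big)\chi_i(N)=0\qquad\text{for all }N.$$

Linear independence gives $\chi_i(M)=\chi_i(M')$ for each $i$. Taking indicator scores, every $P_{q_i}$ agrees on positive equivalent models. The proof of Thm. 1 then shows that the conditions of that theorem hold for each $q_i$, so $P_{q_i}$ is identifiable. ∎

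*Proof of Theorem 3.* Assume (c). Then $\mathbf W_S$ is a function of $U_S$, and $X$ is a function of $\mathbf W_S$ and the sources outside $S$. So $P(x\mid U_S)=P(x\mid\mathbf W_S)$, and

$$P(y\mid x^S)=\mathrm E\Big[\frac{1\{X=x,Y=y\}}{P(x\mid U_S)}\Big]=\sum_{\mathbf w_S}P(\mathbf w_S)P(y\mid x,\mathbf w_S).$$

This gives (a) and (b).

Assume that (c) fails at a variable $V$. Let $X'$ be the version of $X$ that uses fresh copies of all sources outside $S$. In the query $(X,X')$, two different versions of $V$ share a source in $S$. By Thm. 1, two $\mathcal L_2$-equivalent models differ on the law of $(X,X')$.

This law is symmetric, so the models differ on $P(X\in B,X'\in B)$ for some set $B$. That probability equals $\mathrm E[\pi^2]$, where $\pi=P(X\in B\mid U_S)$. Thus the laws of $\pi$ differ.

Modify both models as follows. Keep the proper ancestors of $X$. Add a fair bit $\tau$ to a top outside $S$. Relay it, in new components, along a directed path to $X$ and along a directed path to $Y$ that avoids $X$. Set $Y=\tau$, and let no variable read $X$. Variables outside $\mathbf V_l$ carry at most the relayed bit.

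Replace $X$ by a binary variable. If $\tau=1$, it equals $x$ exactly when the old value of $X$ lies in $B$. If $\tau=0$, it equals $x$ with probability $a\in(0,1)$, decided by its private source. The models remain $\mathcal L_2$-equivalent, and

$$P(Y=1\mid x^S)=\mathrm E\Big[\frac{\pi}{\pi+a}\Big].$$

As a rational function of $a$, this determines the law of $\pi$ through its poles and residues. So the two values differ for some $a$. They still differ after a small perturbation, since $P(x\mid u_S)\ge a/2$. Hence (a) and (b) both fail. ∎

*Proof of Lemma 1.* Suppose $S\ne T$ is clean. Let $K$ be a component of $\Gamma-S$ that contains a rung. If no group's rungs disconnect $K$, then $K$ is a knot.

Otherwise, choose a group $g$ whose rungs disconnect $K$ into pieces. Add to $S$ the sources of $g$ whose rungs join different pieces. There is at least one. Every other rung of $g$ in $K$ lies inside one piece, so the enlarged set is clean. Starting from $\emptyset$, this procedure finds a knot or a chain within $|T|$ steps.

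Both cannot exist. Given a knot and a chain, let $S_i$ be the first set that contains a rung of the knot. It removes from the knot only rungs of one group, so the knot stays connected. Then $S_i$ is not clean. ∎

*Proof of Theorem 4.* **A knot excludes every attribution.** Let $K$ be a knot, and let $F$ be the set of its vertices that represent endogenous variables. Each end of a rung of $K$ has another neighbour in $K$, since deleting that rung leaves $K$ connected. Hence $F$ meets both sides.

Fix a group $g$. Because $K$ is connected without the rungs of $g$, there is a tree on $F$ with two properties. Each edge is labelled by a source that is a parent of both endpoint variables. No edge between the two sides has a label in $g$.

Define a model $M_g$ as follows. Each tree edge carries an independent fair bit, stored in the source that labels it. For $v\in F$, let $B_v$ be the sum of the bits on the edges at $v$. The variable represented by $v$ can compute $B_v$.

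Each variable of $\mathbf V_l\cup\mathbf V_r$ other than $X$ and $Y$ outputs its own bits $B_v$, together with the values of its parents other than $X$. Thus $X$ can read all the left bits, and $Y$ can read all the right bits. Let $X$ be the sum of the left bits, and let $Y$ be the sum of the right bits. All remaining variables are constant.

For every tree, $(B_v)_{v\in F}$ is uniform on the vectors of even parity. The response functions are fixed functions of this vector. So all the models $M_g$ are $\mathcal L_3$-equivalent. In each of them, $X=Y_{x^*}$ is a fair bit, and the spurious covariance is $1/4$.

In $M_g$, the variable $X$ is the sum of the bits on edges between the two sides. It therefore does not depend on the sources in $g$, and $\phi_g(M_g)=0$. If $\phi$ were $\mathcal L_3$-identifiable, all shares would vanish in each of these models. They could not sum to $1/4$.

**Without a knot, Eq. 2 is an attribution.** Partition the sources into *blocks* by merging any two that share a child in $\mathbf W$. Each block is a single non-top source or lies within one group.

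A clean set is a union of blocks. Indeed, if $U\in S$ and $U'\notin S$ shared a child $W\in\mathbf W$, then $U^l,W^l,U'^l,U'^r,W^r,U^r$ would be a path in $\Gamma-S$.

Since $\mathbf W$ is closed under taking parents, the law of $\mathbf U$ given $W_1=w_1,\dots,W_j=w_j$ is proportional to

$$P(\mathbf u)\prod_{i\le j}1\{f_{W_i}(\mathbf w_{Pa(W_i)},u_{W_i})=w_i\}.$$

Each indicator involves one block. So the blocks are conditionally independent, and revealing $W_j$ changes only the law of its own block. In particular, $\mathbf U^S$ has the same law as $\mathbf U$ given $\mathbf W$.

By orthogonality of martingale increments, the first sums in Eq. 2 add up, over all groups, to $\mathrm{Cov}(X_n,Y_n)$. The second sums add up to $c(\emptyset)-c(T)$. We have $c(T)=0$, because the sources still shared are not tops and so affect at most one side. The total is

$$\mathrm{Cov}(X_n,Y_n)+\mathrm E[\mathrm{Cov}(X,Y_{x^*}\mid\mathbf W)]=\mathrm{Cov}(X,Y_{x^*}).$$

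Suppose that $X$ does not depend on the sources in $g$. If $g(j)=g$, revealing $W_j$ leaves the law of all other sources unchanged, so $X_j=X_{j-1}$. If $S_i\setminus S_{i-1}\subseteq g$, exchange the original and redrawn values of these blocks. This preserves the conditional law and leaves $X(\mathbf U)$ unchanged. It also turns $\mathbf U^{S_i}$ into $\mathbf U^{S_{i-1}}$. Hence $c(S_i)=c(S_{i-1})$, and $\phi_g=0$.

If $Y_{x^*}$ does not depend on $g$, then $Y_j=Y_{j-1}$ in the same way, and redrawing sources in $g$ does not change $Y_{x^*}$. Again $\phi_g=0$.

**Identification.** Fix a clean set $S$ and a value $\mathbf w$ of positive probability. Let $\mathbf v$ be an assignment to $\mathbf V_l\cup\mathbf V_r$ that extends $\mathbf w$. Let $p_S(\mathbf v)$ be the probability that the left side, computed from $\mathbf U$, and the right side, computed from $\mathbf U^S$ under $do(x^*)$, both agree with $\mathbf v$.

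For a block $b$, let $Z_b$ be its set of children in $\mathbf W$. Then $P(\mathbf w)=\prod_bQ[Z_b](\mathbf w)$. Given $\mathbf w$, the law of $b$ is its prior law restricted to the event that $Z_b$ responds as in $\mathbf w$, divided by $Q[Z_b](\mathbf w)$.

Blocks in $S$ are drawn twice, and the others once. Multiplying by $P(\mathbf w)$ cancels one denominator for each block. The numerator that remains factorizes over the components $K$ of $\Gamma-S$:

$$p_S(\mathbf v)=\frac{\prod_KF_K(\mathbf v)}{\prod_{b\subseteq S}Q[Z_b](\mathbf w)}.\tag{3}$$

Here $\bar K$ denotes the set of variables represented in $K$. The factor $F_K(\mathbf v)$ is the probability that $R_V(\mathbf v_{Pa(V)})=\mathbf v_V$ for all $V\in\bar K$, with any argument $X$ read as $x^*$. Cleanness ensures that $K$ uses only one copy of each source, so this is a probability about a single draw of the response functions.

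Thus Eq. 3 is determined by $\mathcal L_3$. It determines $c(S)$, and for $S=\emptyset$ it determines all $X_j$ and $Y_j$. So Eq. 2 is $\mathcal L_3$-identifiable.

For part 1, we may assume $T\ne\emptyset$. The spurious covariance is then a reduced contrast with two queries, one of which is $(X,Y_{x^*})$. If it is $\mathcal L_2$-identifiable, Thms. 1 and 2 show that the districts of this query are consistent. These districts correspond to the components of $\Gamma$. Hence no $\bar K$ contains both $X$ and a child of $X$. Every $F_K$ is therefore the c-factor $Q[\bar K]$, and Eq. 3 is determined by $\mathcal L_2$.

For part 2, each $\bar K$ and each $Z_b$ lies within a district $D$ of $G$. No directed edge lies inside $D$. So $F_K=Q[\bar K]$ again, and the c-factor of any subset of $D$ is a marginal of $Q[D]$. The latter is $\mathcal L_1$-identifiable.

For part 3, Eq. 2 defines a bilinear form $\phi_g(\xi,\eta)$ on functions $\xi$ of the left sources and $\eta$ of the right sources. The proofs of both requirements of Def. 4 apply to any such pair. The null property gives $\phi_g(\xi_U,\eta_{U'})=0$ unless $U,U'\in g$. If both are in $g$, all other shares vanish, so $\phi_g(\xi_U,\eta_{U'})=\mathrm{Cov}(\xi_U,\eta_{U'})$. This is zero unless $U=U'$. Summing over $U$ and $U'$ proves the claim. ∎

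*Proof of Theorem 5.* Let the path be $X\leftarrow\dots\leftarrow A\leftrightarrow B\to\dots\to Y$, and let $C$ be the cycle. Keep the directed edges of the path. For every other variable of $\mathbf V_l\cup\mathbf V_r$, keep one outgoing edge into $\mathbf V_l\cup\mathbf V_r$. By acyclicity, the kept edges form two disjoint trees, directed toward $X$ and toward $Y$. The variables $A$ and $B$ lie in different trees.

For each edge $e$ of $C$, define a model $M_e$. Put an independent fair bit on every edge of $C$ except $e$. Each variable is the sum of the bits on its edges in $C$ and the values of its parents in the trees. All other variables are constant.

The sums of edge bits at the vertices of $C$ are uniform on the vectors of even parity, whichever $e$ is omitted. So the models $M_e$ are $\mathcal L_3$-equivalent. Since $C$ meets both trees, $X=Y_{x^*}$ is a fair bit, and the spurious covariance is $1/4$.

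No variable has two children in the trees. Hence every spurious path of $G$ either has an edge that none of these models uses, or contains an edge $e$ of $C$, which $M_e$ does not use. Each path therefore receives zero in some $M_e$. Under an $\mathcal L_3$-identifiable rule, it would receive zero in all of them, and the shares could not sum to $1/4$. ∎
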